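# The minimax signal strength for variable selection in partially linear modal regression with ultra-high dimensional covariates

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how large the nonzero coefficients of a partially linear model for the conditional mode must be for the relevant covariates to be selected exactly. The error density is strictly unimodal with Hölder smoothness $r>2$. Its skewness may depend arbitrarily on the covariates, and no moment is required. We assume a well-conditioned sub-Gaussian design, a sufficiently smooth nonparametric component, at most $s\le n^{1-\epsilon}$ relevant covariates, and $n\le p\le\exp(n^\nu)$ candidates, where $\nu>0$ is a small constant. For every $r$ we find the minimax signal strength up to a constant factor. For $r=3$ it is $(\log p/n)^{2/7}$ when $s\le\sqrt{n\log p}$, and $(s/n)^{4/7}/\log(es/\sqrt{n\log p})$ otherwise. The upper bound is attained in polynomial time, without marginal screening, by stepwise selection with a debiased score that combines many bandwidths. Its tuning uses $s$ and the constants of the model. The lower bound holds with independent covariates of known distribution.

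**Keywords** Partially linear models · Modal regression · Variable selection · Minimax rate · Higher-order debiasing

## 1 Introduction

We study the partially linear model (PLM)
$$Y=X^\top\beta+f(Z)+\varepsilon,\tag{1}$$
in which $X\in\mathbb R^p$, $Z\in[0,1]^q$, and the conditional density $g(\cdot\mid U)$ of $\varepsilon$ given $U=(X,Z)$ has its mode at zero. Thus $X^\top\beta+f(Z)$ is the most likely value of the response. From $n$ independent observations we wish to recover $S_0=\{j:\beta_j\ne0\}$, which has at most $s$ elements.

Regression for the mode was introduced by Lee (1989). Kemp and Santos Silva (2012) and Yao and Li (2014) allowed skewed errors by letting the bandwidth of a kernel objective shrink. In fixed dimension, with three derivatives, this leads to the rate $n^{-2/7}$, which is optimal already for the mode of a density (Romano 1988; see also Tsybakov 1990). Krief (2017) treated the partially linear case. Zhang et al. (2023) allowed a growing dimension under a linear model for the conditional quantiles.

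Variable selection has mostly been studied with the fixed-bandwidth criterion of Yao et al. (2012); see Zhao et al. (2014). Yang et al. (2020) obtained an oracle property for SCAD-penalized modal regression in (1) when $p=o(\sqrt n)$. They used marginal screening for $p>n$ and asked how to proceed without it. Their theory assumes that the kernel score is centered at a fixed bandwidth. This holds for symmetric errors, but generally fails for the skewed errors that motivate the use of the mode. Penalized kernel methods were also studied by Wang et al. (2017) and Chen et al. (2021), and Galarza et al. (2026) treat high-dimensional parametric families. To our knowledge, the smallest signal at which the modal support can be recovered has not been determined.

We determine it here. Put
$$\gamma=\frac{r-1}{2r+1},\qquad s_*=n\Big(\frac{\log p}{n}\Big)^{1/(r-1)},\qquad \bar s=\max(s,s_*),\qquad \lambda_n=\left\{\frac{(\bar s/n)^{\gamma}}{\sqrt{\log(e\bar s/s_*)}}\right\}^{r-1}.\tag{2}$$
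Under conditions (A1)–(A5) below, and for all sufficiently wide model classes, we prove the following.

- If all nonzero coefficients exceed a large multiple of $\lambda_n$, a polynomial-time procedure recovers $S_0$ with any prescribed probability.
- If they may be as small as a small multiple of $\lambda_n$, every procedure has worst-case error probability tending to one.

For $s\le s_*$ we have $\lambda_n=(\log p/n)^\gamma$, which is what a single relevant variable requires. For $s\gg s_*$ a stronger signal is necessary, even if all relevant variables but one are revealed. This has no counterpart in Gaussian mean regression, where a signal of order $\sqrt{\log p/n}$ suffices throughout $s\log p=o(n)$ (Wainwright 2009). The cause is that the errors in $s$ estimated coefficients blur the residuals at scale $(s/n)^\gamma$. The blur hides fine features of the error density that can move its mode, and it can be undone only by a factor of order $\sqrt{\log(es/s_*)}$.

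Several ingredients come from earlier work. Taylor expansions evaluated at independent estimators are used by Koltchinskii and Li (2023); see also Chang and Kuchibhotla (2026). Hyperbolic truncation of higher-order corrections appears in Robins et al. (2008). Logarithmic gains from polynomial approximation go back to Lepski et al. (1999) and Cai and Low (2011). Our search is of the forward–backward type analyzed by Zhang (2011), and the lower bound uses an oscillation along a hidden direction, as do Bruna et al. (2021). The new steps are a Newton iteration graded by bandwidth and a comparison of two mixtures that avoids a simple reference distribution.

Section 2 constructs the debiased score. Section 3 gives the selection procedure and the matching bounds. Section 4 describes the tuning and the full algorithm, and Section 5 concludes. Proofs are in the Appendix.

## 2 Debiased estimation procedure

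### 2.1 A multi-bandwidth modal score for PLM

Write $|\cdot|$ for the Euclidean norm of a vector or the size of a set. Each occurrence of $P_n$ is an average over a fresh block of the sample. Let $\phi$ be an even kernel whose Fourier transform is smooth, equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Put $\phi_h(x)=\phi(x/h)/h$.

The procedure works in rounds. A round receives a set $S\subset\{1,\dots,p\}$, a bound $\eta$ on $|\beta_{S^c}|$, and the rough estimator $(\beta^{(0)},f^{(0)})$ of Section 4. Define
$$d=\max(\bar s,n\eta^{1/\gamma}),\quad \rho=(d/n)^{1/(2r+1)},\quad \delta=\rho^{r-1},\quad h_\ell=2^{-\ell}\rho,\quad \Omega^2=1+c_3\log(d/s_*).\tag{3}$$
Choose integers $L$ and $L_0$ with $h:=h_L\asymp\delta/\Omega$ and $h_{L_0}\asymp n^{c_2}\delta$. Put $k=\lceil C_3\Omega^2\rceil$ and $L_1=\lceil C_4\Omega^2\rceil$.

Let $\alpha$ be the smoothness of $f$, and divide $[0,1]^q$ into $K\asymp h^{-(r-1)q/\alpha}$ congruent cubes. Let $B(z)$ be a cubewise orthonormal basis of the piecewise polynomials of degree less than $\alpha$. Put $W=(X^\top,B(Z)^\top)^\top$, and write coefficient vectors as $b=(b_X,b_B)$.

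For a matrix $H$ and $T\subset\{1,\dots,p\}$, let $H_T$ be the principal submatrix indexed by $T$ and all coordinates of $B$. Define $W_T$ in the same way. The inverse $H_T^{-1}$ is padded with zeros.

**Step 1 (Hessian).** Let $b^{(0)}$ consist of $\beta^{(0)}$ restricted to $S$ and the cube averages of $f^{(0)}$. With $\bar h=n^{-c_4}$, set
$$\hat J=-P_n\{WW^\top\phi_{\bar h}''(W^\top b^{(0)}-Y)\},\qquad A=\hat J_S^{-1}.\tag{4}$$

**Step 2 (Pilot).** Starting from $b^{(0)}$, apply the update
$$b\leftarrow b+A\,P_n\{W\phi_\rho'(W^\top b-Y)\}\tag{5}$$
a fixed number of times. Call the result $\tilde b$.

**Step 3 (Graded correction).** Define
$$\psi_{m,0}=\phi_\rho^{(m)}(W^\top\tilde b-Y),\qquad \psi_{m,\ell}=(\phi_{h_\ell}-\phi_{h_{\ell-1}})^{(m)}(W^\top\tilde b-Y)\quad(\ell\ge1).$$
A *graded estimator* is a list $V=(V_0,\dots,V_{L_0})$ of random coefficient vectors. Given independent copies $V^{(1)},V^{(2)},\dots$ and $\mathbf j\in\{0,\dots,L_0\}^{m-1}$, put $[\mathbf j]=j_1+\dots+j_{m-1}$ and
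$$\Pi_{\mathbf j}=\prod_{i=1}^{m-1}W^\top V^{(i)}_{j_i},\qquad D_{m,\ell,\mathbf j}=\frac{\psi_{m,\ell}\,\Pi_{\mathbf j}}{(m-1)!}.\tag{6}$$
Empty products equal one. Starting from $V=0$, apply the update
$$V_j'=V_j^{(1)}+A\,P_n\Big\{W\sum_{1\le m<r}\ \sum_{\ell+[\mathbf j]=j}D_{m,\ell,\mathbf j}\Big\},\qquad 0\le j\le L_0,\tag{7}$$
a fixed number of times. Independent copies are obtained by repeating the construction on disjoint data.

**Step 4 (Score).** Take $k$ independent copies of the output of Step 3, and set
$$\Psi=\sum_{m=1}^k\ \sum_{\substack{\ell\le L\\ \ell+[\mathbf j]\le L+L_1}}D_{m,\ell,\mathbf j},\qquad \hat\Gamma=P_n(W\Psi)+\hat J\Big(\tilde b+\sum_jV_j^{(k)}\Big).\tag{8}$$

The blocks in Step 3 have size of order $n/k$, and all other blocks have size of order $n$. Step 3 produces a noisy correction whose *mean* is much more accurate than the pilot. Step 4 estimates the modal score at that mean. The restriction on $\ell+[\mathbf j]$ prevents several very noisy factors from occurring in one product.

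### 2.2 Theoretical properties

The Hölder norm of order $r$ bounds the derivatives of order less than $r$, and the Hölder constant of the last of them with exponent $r-\lceil r\rceil+1$. Fix $r>2$, $q$, $\alpha$, $\epsilon\in(0,1/2]$, positive constants $c_0,C_0$, and a positive nonincreasing function $\kappa$. Put $\iota=\min(1,r-2)$.

**(A1)** The density of $Z$ lies in $[c_0,C_0]$ on $[0,1]^q$. For every unit vector $v$, we have $E[\exp\{(v^\top X)^2/C_0^2\}\mid Z]\le2$ and $E\operatorname{Var}(v^\top X\mid Z)\ge c_0$.

**(A2)** The Hölder norm of order $\alpha$ of $f$ is at most $C_0$, and $\alpha>q(r-1)^2/\{(2r+1)\iota\}$.

**(A3)** For every $u$, the Hölder norm of order $r$ of $g(\cdot\mid u)$ is at most $C_0$, and $-g'(t\mid u)/t\ge\kappa(|t|)$ for $t\ne0$.

**(A4)** $P(|\varepsilon|\le C_0\mid U)\ge3/4$.

**(A5)** $1\le s\le n^{1-\epsilon}$, $p\ge n$ and $\log p\le n^\nu$. Here $\nu>0$ is a sufficiently small constant depending only on $r,\alpha,q,\epsilon$.

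Let $\mathcal P(s,\lambda)$ be the set of distributions satisfying (1) and (A1)–(A4), with $|S_0|\le s$ and $|\beta_j|\ge\lambda$ for all $j\in S_0$.

**Remark 1** No continuity of $g(\cdot\mid u)$ in $u$ is assumed, and $\beta$ may be arbitrarily large. There is no irrepresentable condition and no sparsity of an inverse covariance matrix. For $r=3$ and $\alpha=2$, condition (A2) allows $q\le3$. Strict unimodality away from zero and (A4) are used only to compute the rough estimator.

Let $b^o=\hat J_{S_0}^{-1}\hat\Gamma$ be the fit that an oracle knowing $S_0$ would compute. Define $z\in\mathbb R^p$ by
$$z_j=b_j^o-\beta_j\quad(j\in S_0),\qquad z_j=(\hat\Gamma-\hat Jb^o)_j\quad(j\notin S_0).$$
Let $\eta_0$ be the negative power of $n$ given by Lemma 1 in the Appendix.

**Theorem 1** *Assume (A1)–(A5) and $|S_0|\le s$, and fix $\omega\in(0,1)$. Suppose the inputs of a round satisfy*
$$|\beta^{(0)}-\beta|+\|f^{(0)}-f\|_\infty\le\eta_0,\qquad |\beta_{S^c}|\le\eta\le\eta_0,\qquad |S|\le2d.$$
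*The tuning constants can be chosen so that, for large $n$, the following holds with probability at least $1-\omega$. The eigenvalues of $\hat J_T$ lie in a fixed compact subset of $(0,\infty)$ for all $|T|\le d\log n$. Moreover, for all $|T|\le (d\log n)/2$,*
$$|z_T|\le C_1\big(\lambda_n\sqrt{|T|}+n^{-c_1}\eta\big).\tag{9}$$
*The exponent $c_1>0$ depends only on $r,\alpha,q,\epsilon$.*

## 3 Variable selection procedure

### 3.1 Stepwise selection for PLM

For $T\subset\{1,\dots,p\}$ put
$$\hat b(T)=\hat J_T^{-1}\hat\Gamma,\qquad Q(T)=\tfrac12\hat\Gamma^\top\hat b(T).$$
When $\hat J_T$ is positive definite, $Q(T)$ is the maximum of $\hat\Gamma^\top b-b^\top\hat Jb/2$ over vectors with $b_X$ supported on $T$.

Let $\tau=C_5\lambda_n$ and start from $T=S$. Add a variable if this increases $Q$ by at least $\tau^2$. Delete a variable if this decreases $Q$ by at most $\tau^2/2$. Stop when neither move is possible.

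The final set is passed to the next round, with $\eta$ replaced by $n^{-c_1/2}\eta$. The last round is the first one with $\eta\le\lambda_n$. Its final set is $\hat S$, and $\hat\beta$ is the $X$-part of $\hat b(\hat S)$.

### 3.2 Theoretical properties

**Theorem 2** *Assume (A5) and fix $\omega\in(0,1)$. There are tuning constants and a constant $C$ such that, for large $n$ and every distribution in $\mathcal P(s,C\lambda_n)$,*
$$P\Big(\hat S=S_0\ \text{ and }\ \max_j|\hat\beta_j-\beta_j|\le C\lambda_n\Big)\ge1-\omega.$$
*The procedure runs in time polynomial in $n$ and $p$.*

The next result shows that this signal strength cannot be lowered, whatever the computational budget.

**Theorem 3** *Assume (A5). Suppose that $c_0$ is sufficiently small, $C_0$ is sufficiently large, and $\kappa(t)\le c_0e^{-t^2}$. There is $c>0$ such that*
$$\inf_{\hat S}\ \sup_{\mathcal P(s,c\lambda_n)}P(\hat S\ne S_0)\to1,$$
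*where the infimum is over all selectors. This remains true if $f=0$, the covariates are independent with known distribution, and all elements of $S_0$ but one are revealed.*

**Remark 2** Under these conditions, a signal of order $(\log p/n)^\gamma$ suffices if and only if $s=O(s_*)$. For $r=3$, the boundary is $s_*=\sqrt{n\log p}$. Thus a square-root restriction is intrinsic to selection at the single-variable signal level. It concerns the number of relevant covariates, not the number of candidates.

## 4 Bandwidth selection and estimation algorithm

The bandwidths are given by (3). Their constants are fixed in the following order: $c_4$ and $c_2$ small, the numbers of iterations in Steps 2 and 3 large, $C_3$ and then $C_4$ large, $c_3\le1$ small, and finally $C_5$ large. The algorithm has three stages.

1. Compute a minimizer $\check\beta$ of $P_n|Y-X^\top b|+c_5|b|_1/\sqrt s$, with $c_5$ small.

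2. Let $W^0$ consist of $X$ and the indicators of $K_0\asymp n^{\epsilon/4}$ congruent cubes. Run one pass of stochastic mirror ascent in the $\ell_1$ geometry, with directions $W^0\phi'_{h'}(W^{0\top}b-Y)$ and $h'=n^{-\epsilon/8}$. The feasible set is
$$|b_X-\check\beta|\le R,\qquad |b_X-\check\beta|_1\le R\sqrt s,\qquad \text{cube values in }[-C_0,C_0],$$
where $R$ is a large constant. Average the iterates. Obtain $\beta^{(0)}$ by keeping the $s$ coordinates of largest absolute value. Obtain $f^{(0)}$ by averaging over the coarser partition specified in Lemma 1.

3. Run the rounds of Sections 2 and 3, starting with $S=\operatorname{supp}\beta^{(0)}$ and $\eta=\eta_0$. Return the empty set if a required matrix is singular or a search exceeds $d\log n$ moves.

The number of rounds is bounded by a constant. Stage 1 is a linear program, and Stage 2 requires only convex minimizations. The sums over $\mathbf j$ in (7) and (8) are coefficients of products of polynomials, so they can be computed by convolution. Hence the running time is polynomial, counting kernel evaluations and arithmetic operations at unit cost.

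## 5 Concluding discussion

Under (A1)–(A5), the signal strength needed to select the variables that determine a conditional mode is of exact order $\lambda_n$. The nonconvexity of modal regression causes no computational loss in this order.

The procedure is a theoretical construction. It uses many sample splits, its tuning depends on $s$ and the constants of the model, and we have not studied it numerically. We do not claim that the smoothness requirement in (A2) or the restriction on $\log p$ is necessary. Adaptation to unknown $r$ and $s$ remains open.

## Appendix: Proofs of Theorems

We write $x\lesssim y$ for $x\le Cy$. In this appendix, $x\ll y$ means $x\le n^{-c}y$ for large $n$, with $c>0$ depending only on $r,\alpha,q,\epsilon$. We take $\nu\le\epsilon/8$ and decrease it finitely many times, so that fixed powers of $\log p$ are absorbed by such factors $n^{-c}$. "With high probability" means with any prescribed probability less than one, on which constants may depend. It is invoked a bounded number of times.

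Within a round, $n^{(r-2)/(r-1)}\le d\ll n$ and $\eta\le\delta\ll\rho\ll1$. Also $k,L,L_1\lesssim\log n$. Up to logarithms, $K$ is $(n/d)^\vartheta$ with $\vartheta=\gamma(r-1)q/\alpha$, and $\vartheta<\iota$ by (A2). Therefore
$$1\ll K\ll d,\qquad Kd\ll n,\qquad K\ll nh.\tag{10}$$

Define $\|b\|=|b_X|+\|B^\top b_B\|_\infty$, so that $|b|\lesssim\|b\|\lesssim\sqrt K|b|$. Matrices carry the induced norm. For a random variable $\xi$, let $\|\xi\|_t$ be its $L^t$ norm and put $\|\xi\|_{t,Z}=\sup_zE(|\xi|^t\mid Z=z)^{1/t}$. The symbol $P$ applied to a function integrates over one new observation only.

Condition (A1) and a standard net argument give, for $t\ge2$,
$$E(|W^\top b|^t\mid Z)^{1/t}\lesssim\sqrt t\,\{|b_X|+|B(Z)^\top b_B|\},\qquad \big\||W_S|\big\|_{t,Z}\lesssim\sqrt{d+t}.\tag{11}$$
The expression in braces is at most $\|b\|$ and has second moment $O(|b|^2)$. By the Cauchy–Schwarz inequality, applied on each cube for the second bound,
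$$|E(W\xi)|\lesssim\|\xi\|_2,\qquad \|E(W\xi)\|\lesssim\|\xi\|_{2,Z}.\tag{12}$$

Choose $b^*=(\beta,b_B^*)$ with $\|f-B^\top b_B^*\|_\infty\lesssim h^{r-1}$. Put
$$J=-E\{g''(0\mid U)WW^\top\},\qquad G(b)=E\{Wg'(W^\top b-X^\top\beta-f(Z)\mid U)\}.$$
By (A3), $g'(0\mid U)=0$ and $-g''(0\mid U)\ge\kappa(1)$. By (A1), the eigenvalues of $J$ are bounded above and away from zero.

We also have $\|J_T\|+\|J_T^{-1}\|\lesssim1$ for every $T$. Indeed, if $J_Tb=y$, then $|b_X|\lesssim\|y\|$. After moving the $X$-terms to the right, the equations belonging to one cube form a well-conditioned system with right side $O(K^{-1/2}\|y\|)$.

Finally, Taylor's formula and (11)–(12) give
$$\|G(b)-J(b^*-b)\|\lesssim\|b-b^*\|^{1+\iota}+h^{r-1}.\tag{13}$$

**Lemma 1** *There is $\eta_0=n^{-c}$ such that $|\beta^{(0)}-\beta|+\|f^{(0)}-f\|_\infty\le\eta_0$ with probability tending to one.*

*Proof* Put $\varepsilon'=\varepsilon+f(Z)$. By (A4), (A2) and the moment bounds in (A1),
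$$E(|\varepsilon'-X^\top\Delta|-|\varepsilon'|)\ge\tfrac12E|X^\top\Delta|-4C_0\ge c|\Delta|-4C_0.$$
Also $|\beta+\Delta|_1-|\beta|_1\ge|\Delta|_1-2\sqrt s|\Delta|$. On the set $|\Delta|+|\Delta|_1/\sqrt s=R$, symmetrization and contraction bound the empirical fluctuation of the loss by $O_p(R\sqrt{s\log p/n})$. Take $c_5\le c/3$ and $R$ large. The increment of the penalized objective is then positive on this set with probability tending to one. By convexity, $\beta$ is feasible in Stage 2.

Let $b^\circ$ consist of $\beta$ and the cube averages of $f$. For feasible $b$, put $\Delta=b_X-\beta$ and $D=W^{0\top}(b-b^\circ)$. We have $ED^2\gtrsim|\Delta|^2$ and $|\Delta|\le2R$. For $M\ge4C_0$,
$$E\{D^2\mathbf 1(|D|>M)\}\lesssim|\Delta|^4/M^2.$$
Taking $M$ large gives $E\{\kappa(|D|)D^2\}\gtrsim ED^2$. By (A3), the mean ascent direction therefore has inner product with $b^\circ-b$ at least
$$cED^2-C\big(h'+K_0^{-\min(\alpha,1)/q}\big).$$

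We use the standard mirror descent bound (Nemirovski et al. 2009). On a convex set of $\ell_1$-diameter $R_1$ in dimension $p'$, suppose the squared supremum norms of the directions have conditional means at most $M_1^2$. Then the expected average of these inner products over $n'$ steps is $O(R_1M_1\sqrt{\log p'/n'})$.

Here this bound is $O\{(\sqrt s+K_0)h'^{-2}\log p/\sqrt n\}\ll1$. By convexity of $ED^2$ and Markov's inequality, the averaged iterate estimates $\beta$ in Euclidean norm and $f$ in $L^2$ within some $n^{-c'}$, with probability tending to one.

Keeping $s$ coordinates at most doubles the first error. Averaging over $K_1\asymp n^{c'}$ cubes gives a uniform error of order $\sqrt{K_1}n^{-c'}+K_1^{-\min(\alpha,1)/q}\ll1$. □

**Lemma 2** *With probability tending to one, $\|\hat J_T-J_T\|\ll1$ for all $|T|\le N:=d\log n$. On this event the eigenvalue claim of Theorem 1 holds, and $\|\hat J_T\|+\|\hat J_T^{-1}\|\lesssim1$. Moreover, if $b_X$ is supported on $S$ and $\|b-b^*\|\ll1$, then*
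$$\|b+AG(b)-b^*\|\lesssim n^{-c}\|b-b^*\|+\eta+h^{r-1}.\tag{14}$$

*Proof* The starting point satisfies $\|b^{(0)}-b^*\|\ll1$. Since $g''$ is Hölder continuous with exponent $\iota$, (12) gives $\|E\hat J_T-J_T\|\ll1$.

For $|y|\le1$ and $\|y'\|\le1$, the summands of $y^\top\hat Jy'$ have $t$-th absolute moment at most $(Ct\bar h^{-3})^tK^{t/2-1}$, by (11). Apply Bernstein's inequality and take a union bound over $T$ and over $1/4$-nets of the two unit balls. There are at most $\exp(CN\log p)$ choices. Converting the Euclidean norm to $\|\cdot\|$ costs a factor $\sqrt K$, so
$$\max_{|T|\le N}\|\hat J_T-E\hat J_T\|\lesssim\bar h^{-3}\sqrt{KN\log p/n}.$$
By (10), this is $\ll1$ when $c_4$ is small.

The spectral norm of a symmetric matrix is at most any induced norm, which gives the eigenvalue claim. To obtain (14), use (13) and split $b-b^*$ into the omitted part $-\beta_{S^c}$ and the rest. The matrix $I-AJ$ has norm $\ll1$ on the rest, and maps the omitted part to a vector of norm $O(\eta)$. □

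We next record bounds for the kernel terms, with constants independent of $m$:
$$|\psi_{m,\ell}|\lesssim h_\ell^{-m-1},\qquad E(\psi_{m,\ell}^2\mid U)\lesssim h_\ell^{-2m-1},\tag{15}$$
$$|E(\psi_{m,\ell}\mid U)|\lesssim\begin{cases}h_\ell^{r-m},&\ell\ge1\text{ or }m\ge r,\\ 1,&\ell=0\text{ and }m<r.\end{cases}\tag{16}$$
The bounds (15) follow from the Fourier support of $\phi$. Since $\phi$ has vanishing moments, $\|\phi_h*g-g\|_\infty\lesssim h^r$. Since $\int\phi'=0$, we have $\|(\phi_h*g)^{(\lceil r\rceil)}\|_\infty\lesssim h^{r-\lceil r\rceil}$. Now (16) follows from the inequality $\|F'\|_\infty\le h^{-1}\|F\|_\infty$ for functions with spectrum in $[-1/h,1/h]$.

**Lemma 3** *Let $m<r$, $\ell\le L$ and $t\ge2$. Let $\Pi$ be a random function of $U$ that is independent of a block of size $n'\gtrsim n/k$. On this block,*
$$\|(P_n-P)(W^\top y\,\psi_{m,\ell}\,\Pi)\|_t\le Ct^C(n'h_\ell^{2m+1})^{-1/2}\,|y|\,\|\Pi\|_{2t,Z}.$$

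*Proof* For an average of independent copies of $\xi$, Rosenthal's inequality gives the bound $Ct(n'^{-1/2}\|\xi\|_2+n'^{1/t-1}\|\xi\|_t)$ (Johnson et al. 1985). Apply it conditionally on $\Pi$, and integrate over $\Pi$ using Minkowski's inequality.

By (11) and (15), the first term has the stated size. The second is bounded by the same expression multiplied by $\{K/(n'h_\ell)\}^{1/2-1/t}$, which is at most one by (10). □

**Lemma 4** *With high probability, $\|\tilde b-b^*\|\lesssim\delta$. Conditionally on such a pilot and on the event of Lemma 2, the output of Step 3 has means $v_j=EV_j$ satisfying, for all $y$ and $t\ge2$,*
$$\|v_j\|\lesssim h_j^{r-1}=\delta2^{-j(r-1)},\qquad \|y^\top(V_j-v_j)\|_t\le Ct^C\varsigma_j|y|,\qquad \varsigma_j=\sqrt{k/(nh_j^3)}.\tag{17}$$
*With $v=\sum_jv_j$, we also have*
$$\|\tilde b+v-b^*\|\lesssim\eta+h_{L_0}^{r-1}.\tag{18}$$

*Proof* In (5), smoothing causes a bias $O(\rho^{r-1})=O(\delta)$. The $X$-part of the noise has mean squared norm $O\{d/(n\rho^3)\}=O(\delta^2)$. By Lemma 3 with $t=\log n$, the $B$-part has uniform norm at most $\sqrt K(\log n)^C(n\rho^3)^{-1/2}\ll\delta$ with high probability. The first claim follows by iterating (14).

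We prove (17) by induction over the fixed number of updates, allowing constants to grow at each update. It is trivial for $V=0$.

*Means.* In (7), the term $V_j^{(1)}$ and the term with $m=1$ have means $O(h_j^{r-1})$. For $m=1$ and $j=0$, this uses $g'(0\mid U)=0$ and the accuracy of the pilot.

For $m\ge2$, use (12), (16) and independence of the copies. The terms with $\ell\ge1$ and total level $j$ contribute at most
$$C\sum_{\ell+[\mathbf j]=j}h_\ell^{r-m}\delta^{m-1}2^{-[\mathbf j](r-1)}\lesssim h_j^{r-m}\delta^{m-1}.$$
The terms with $\ell=0$ contribute $O\{\delta^{m-1}(j+1)^{m-2}2^{-j(r-1)}\}$. Both are $O(h_j^{r-1})$ for $j\le L_0$.

Summing the same bounds over $j>L_0$ gives $O(h_{L_0}^{r-1})$, because $m<r$ and $\delta\le h_{L_0}$. The sum of the means over all levels is the Taylor polynomial of $G(\tilde b+v)$ about $\tilde b$, whose remainder is $O(\delta^{r-1})$. Hence the new total mean satisfies
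$$\|v'-v-AG(\tilde b+v)\|\lesssim h_{L_0}^{r-1}.$$
Together with (14), this gives (18) after a fixed number of updates.

*Fluctuations.* Since $\sqrt d\,\varsigma_j=\sqrt k\,\delta2^{3j/2}$, (11) and (17) imply
$$\|W^\top V_j\|_{t,Z}\le Ct^C\sqrt k\,\delta2^{3j/2}.$$
By Hölder's inequality and Lemma 3, the fluctuation of a term in (7) due to its own block has $L^t$ norm at most
$$Ct^C\varsigma_j(\sqrt k\,\delta/h_\ell)^{m-1}|y|.$$
There is one term with $m=1$. For $m\ge2$ the extra factor is $\ll1$, and the number of terms is a power of $\log n$.

For the remaining fluctuation, replace the copies by their means one at a time. Each difference has the form $y_i^\top(V^{(i)}_{j_i}-v_{j_i})$, with $y_i$ independent of $V^{(i)}$. By (11), (12) and (16), its $L^t$ norm is at most
$$Ct^C\varsigma_0\,2^{3[\mathbf j]/2}(\sqrt k\,\delta)^{m-2}|y|.$$
For $m=2$, these bounds form a geometric series with sum at most $Ct^C\varsigma_j|y|$. For $m\ge3$, the factor $\delta$ absorbs the number of terms. This proves (17). □

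**Proof of Theorem 1** Condition on Steps 1 and 2 and on the events above. We have $z_j=y_j^\top(\hat\Gamma-\hat Jb^*)$, where, with $\mathbf e_j$ the coordinate vectors,
$$y_j=\hat J_{S_0}^{-1}\mathbf e_j\quad(j\in S_0),\qquad y_j=\mathbf e_j-\hat J_{S_0}^{-1}\hat J\mathbf e_j\quad(j\notin S_0).$$
By Lemma 2, $\|y_j\|\lesssim1$. We shall use the elementary bounds
$$\sum_{[\mathbf j]>I}2^{-[\mathbf j](r-1)}\le4^{m-1}2^{-I(r-3/2)},\qquad \sum_{[\mathbf j]\le I}2^{3[\mathbf j]/2}\le4^{m-1}4^I.\tag{19}$$

*Bias.* We first show that
$$|E(W\Psi)-G(\tilde b+v)|\lesssim h^{r-1}.\tag{20}$$
By (12), it suffices to bound three scalar errors in $L^2$.

First, replacing $g'$ by $(\phi_h*g)'$ costs $O(h^{r-1})$.

Second, replacing the latter by its Taylor polynomial of degree $k-1$ costs at most
$$Ch^{r-k-1}(C\sqrt k\,\delta)^k/k!\le Ch^{r-1}(C'\Omega/\sqrt k)^k.$$
This is $O(h^{r-1})$ when $C_3$ is large.

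Third, (8) omits the terms with $m\ge2$ and $[\mathbf j]>L+L_1-\ell$. By (17) and (19), those covered by the first case of (16) contribute at most
$$Ch^{r-1}2^{-L_1/2}\sum_{m\ge2}\frac{(C\sqrt k\,\Omega)^{m-1}}{(m-1)!}\sum_{\ell\le L}2^{(L-\ell)(3/2-m)}\lesssim h^{r-1}2^{-L_1/2}e^{C\sqrt k\,\Omega}.$$
This is $O(h^{r-1})$ when $C_4$ is large. The terms with $\ell=0$ and $2\le m<r$ contribute $O(\delta^{m-1}L^{m-2}2^{-L(r-1)})=O(h^{r-1})$. This proves (20).

Now
$$E\hat\Gamma-\hat Jb^*=E(W\Psi)-\hat J(b^*-\tilde b-v).$$
Let $|T|\le N/2$, and restrict this vector to $T\cup S_0$ and the coordinates of $B$. By (13), (18), (20) and Lemma 2, its Euclidean norm is at most
$$Ch^{r-1}+Cn^{-c}(\eta+h_{L_0}^{r-1})\lesssim h^{r-1}+n^{-c}\eta,$$
provided $c_2$ is small. If $d=\bar s$, then $h^{r-1}\asymp\lambda_n$. Otherwise $\delta=\eta$ and $h^{r-1}\ll\eta$. The eigenvalue bounds therefore give
$$|Ez_T|\lesssim\lambda_n+n^{-c_1}\eta.\tag{21}$$

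*Noise from the last block.* For fixed $t$ and every $m\le k$,
$$\|\Pi_{\mathbf j}\|_{t,Z}\le(C_t\sqrt k\,\delta)^{m-1}2^{3[\mathbf j]/2}.\tag{22}$$
To see this, first condition on $U$. The factors are then independent, with $L^t$ norms at most $|W^\top v_{j_i}|+C_t|W_S|\varsigma_{j_i}$. Then apply Hölder's inequality with exponent $tk$, using (11) and $k\lesssim d$. The bound (22) also holds if some factors are replaced by their means.

Let $\Psi_1$ be the sum of $h_\ell^{-m-1/2}|\Pi_{\mathbf j}|/(m-1)!$ over the indices in (8). By (15), conditionally on the copies,
$$E(\Psi^2\mid U)\lesssim\Psi_1^2,\qquad |\Psi|\lesssim h^{-1/2}\Psi_1.$$
By (19) and (22),
$$\|\Psi_1\|_8\lesssim h^{-3/2}4^{L_1}e^{C\sqrt k\,\Omega}\le\sigma:=h^{-3/2}e^{C'\Omega^2},$$
where $C'$ does not depend on $c_3$. With high probability over the copies, $P\Psi_1^8\lesssim\sigma^8$.

Truncate at $\Psi_1\le n^{1/4}\sigma$. This changes no observation with probability $1-O(1/n)$, and changes each $P(W^\top y_j\Psi)$ by $O(\sigma/n)$. The truncated summands satisfy Bernstein's moment condition with variance $C\sigma^2$ and scale $Ch^{-1/2}n^{1/4}\sigma$. Since $n^{1/2}\log p\ll nh$, we obtain with high probability
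$$\max_j|(P_n-P)(W^\top y_j\Psi)|\lesssim\sigma\sqrt{\log p/n}.\tag{23}$$

*Noise from the copies.* Replace $V^{(1)},V^{(2)},\dots$ by their means in turn. For any $y$, this gives
$$P(W^\top y\,\Psi)-E(W^\top y\,\Psi)=\sum_{i<k}\sum_{a\le L_0}\{P(W\,W^\top y\,\Theta_{ia})\}^\top(V_a^{(i)}-v_a).$$
Here $\Theta_{ia}$ is the coefficient of $W^\top V_a^{(i)}$ in the conditional mean of $\Psi$ given $U$ and the copies, after the earlier copies have been replaced. It involves neither $y$ nor $V^{(i)}$. For $y=y_j$, the vector in braces has Euclidean norm $O\{(P\Theta_{ia}^4)^{1/4}\}$.

Apply (17) conditionally, with $t=\log p$. The expected maximum over $y_1,\dots,y_p$ is at most
$$C(\log p)^C\sum_{i,a}\varsigma_a\|\Theta_{ia}\|_4.$$
By (16), $|E(\psi_{m,\ell}\mid U)|\lesssim h_\ell^{2-m}$ for $m\ge2$. Thus (19) and (22) bound the last sum by
$$CL\varsigma_{L_0}+C\sum_{m=3}^k\sum_{\ell\le L}\frac{(C\sqrt k\,\delta/h_\ell)^{m-2}}{(m-2)!}\,\varsigma_0\,4^{L+L_1-\ell}.$$
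Use $\delta/h_\ell\lesssim\Omega2^{\ell-L}$ and $\varsigma_0=2^{-3L/2}\sqrt{k/(nh^3)}$. After enlarging $C'$ if necessary, the display is at most
$$CL\sqrt k\,(n^{-3c_2/2}+2^{-L/2})\,\sigma/\sqrt n\ll\sigma/\sqrt n.$$
The term $\hat J\sum_aV_a^{(k)}$ in (8) similarly contributes at most $C(\log p)^C\varsigma_{L_0}\ll\sigma/\sqrt n$.

Together with (23), we have shown that $\max_j|z_j-Ez_j|\lesssim\sigma\sqrt{\log p/n}$ with high probability. Since $h\asymp(\log p/n)^{1/(2r+1)}(d/s_*)^\gamma/\Omega$,
$$\sigma\sqrt{\log p/n}\lesssim(\log p/n)^\gamma\,\Omega^{3/2}e^{C'\Omega^2}(d/s_*)^{-3\gamma/2}.$$
For small $c_3$, this is $O\{(\log p/n)^\gamma\}=O(\lambda_n)$. Combining it with (21) proves (9). □

**Proof of Theorem 2** Consider one round, on the event of Theorem 1, and put $\eta_1=n^{-c_1}\eta$. The constants below do not depend on $C_5$.

*The search stops.* For $|T|\le N/2$, the eigenvalue bounds and (9) give
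$$Q(T)\le Q(T\cup S_0)\le Q(S_0)+C|z_{T\setminus S_0}|^2\le Q(S_0)+C(\lambda_n^2|T|+\eta_1^2).$$
Setting the coordinates of $b^o$ in $S_0\setminus S$ to zero gives
$$Q(S)\ge Q(S_0)-C(\eta^2+s\lambda_n^2).$$
Also $\eta^2\le(d/n)^{2\gamma}\lesssim d\lambda_n^2$, because $2\gamma<1$.

Each move increases $Q(T)-3\tau^2|T|/4$ by at least $\tau^2/4$. For large $C_5$, the preceding bounds show that both the number of moves and $|T|$ remain $O(d)$. In particular, the search never leaves the range $|T|\le N/2$.

*The final set.* Let $T$ be the final set, and put $n_+=|T\setminus S_0|$ and $n_-=|S_0\setminus T|$. Since no addition is possible, $|(\hat\Gamma-\hat J\hat b(T))_j|\lesssim\tau$ for $j\notin T$. Since no deletion is possible, $|\hat b(T)_j|\gtrsim\tau$ for $j\in T$.

Subtract the normal equations of $\hat b(T)$ and $b^o$ on $T\cup S_0$. By (9),
$$|\hat b(T)-b^o|\lesssim\lambda_n\sqrt{n_+}+\tau\sqrt{n_-}+\eta_1.$$
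Looking instead at the false and the missed coordinates, we get
$$|\hat b(T)-b^o|\ge c\tau\sqrt{n_+}+c|\beta_{T^c}|-C(\lambda_n\sqrt{n_-}+\eta_1).$$
Take $C_5$ large, and let the minimal signal $\lambda$ be a large multiple of $\tau$. Since $|\beta_{T^c}|\ge\lambda\sqrt{n_-}$, the terms in $n_+$ and $n_-$ can be absorbed. This gives
$$\tau\sqrt{n_+}+|\beta_{T^c}|\le C_2n^{-c_1}\eta.\tag{24}$$

*Iteration.* Let $\eta'=n^{-c_1/2}\eta$, and let $d'$ be the corresponding value in (3). By (24), $|\beta_{T^c}|\le\eta'$. Since $\tau\ge n^{-\gamma}$,
$$n_+\le n^{2\gamma}\eta'^2\le(d')^{2\gamma}\le d'.$$
Thus $|T|\le2d'$, and Theorem 1 applies to the next round. Lemma 1 supplies its hypotheses in the first round.

In the last round $\eta\le\lambda_n$, so (24) forces $n_+=n_-=0$. Then $\hat b(T)=b^o$, and (9) for singletons gives the bound on $\hat\beta$. A union bound over the bounded number of rounds completes the proof. □

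**Proof of Theorem 3** Take $f=0$, and let $Z$ be uniform and independent of $X$. We first treat $s\ge s_*$. Put $m=s-1$. Let $x=(X_1,\dots,X_m)$ be standard normal, and let the other coordinates be independent random signs. In this proof define
$$\rho=(c_6s/n)^{1/(2r+1)},\quad\delta=\rho^{r-1},\quad\Lambda=\log(es/s_*),\quad\Omega=C_6\sqrt\Lambda,\quad h=\delta/\Omega,\quad\theta=h^{r-1}.$$
The constant $c_6$ will be small and $C_6$ large. Note that $\theta\asymp\lambda_n$.

For a unit vector $v\in\mathbb R^m$ and $j>m$, take $\beta_i=1+\delta v_i$ for $i\le m$, $\beta_j=\theta$, and all other coefficients zero. Subtract the known term $\sum_{i\le m}X_i$ from $Y$. The conditional mode must then equal $\delta u+\theta X_j$, where $u=v^\top x$.

*Construction.* Fix the following smooth even functions.

- The density $g_0$ has $g_0''=-\kappa_0<0$ on $[-2,2]$ and $g_0'<0$ on $(0,\infty)$. It is proportional to $e^{-y^2/2}$ for $|y|\ge3$.
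- The cutoff $\chi$ equals one on $[-1/2,1/2]$ and is supported on $[-1,1]$.
- The Schwartz function $F$ has $F''(0)=1$ and Fourier transform supported on $1\le|\xi|\le2$.

Let $\varphi$ be the standard normal density, and let $\bar t$ be $t$ clipped to $[-\log n,\log n]$. Define
$$w_1(y,u)=\delta y\int\bar t\,\chi\Big(\frac{y}{\rho(1+|\bar t|)}\Big)\varphi(t-u)\,dt,\qquad w_2(y,u)=\frac{\theta h^2}{F''(\theta/h)}\,\partial_y\Big\{\chi(y)F\Big(\frac{y-\delta u}{h}\Big)\Big\}.$$
Both functions integrate to zero in $y$ and are supported on $[-1,1]$. Their Hölder norms of order $r$ in $y$ are bounded uniformly in $u$, because $\delta|\bar t|\{\rho(1+|\bar t|)\}^{1-r}\le1$ and $\theta h^{1-r}=1$. The functions and their second $y$-derivatives tend to zero uniformly. Moreover,
$$E\!\int w_1^2\,dy\lesssim\rho^{2r+1},\qquad \int w_2^2\,dy\lesssim h^{2r+1},\qquad \int|w_2|\,dy\lesssim\theta h^2.\tag{25}$$

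Consider the conditional density
$$g_0(y)+\kappa_0w_1(y,u)+\kappa_0X_jw_2(y,u).\tag{26}$$
For $|u|\le(\log n)/2$, its derivative at $y=\delta u+\theta X_j$ is $\kappa_0\delta(\bar u-u)$, where $\bar u=\int\bar t\varphi(t-u)\,dt$. For such $u$, add $\kappa_0\delta(u-\bar u)y\chi(y)$ to (26). For other $u$, use $g_0(y-\delta u-\theta X_j)$ instead.

The corrected density has exactly the required mode. In the first case it is uniformly concave on $[-2,2]$ and equals $g_0$ outside $[-1,1]$. Hence the corrected model belongs to $\mathcal P(s,\theta)$. The correction changes the law of the sample by $O(ne^{-(\log n)^2/8})=o(1)$ in total variation, so we may work with (26).

*Comparison of mixtures.* Let $\pi$ be the uniform distribution on the unit sphere. Let $Q_j$ be the law of the sample under (26), mixed over $v\sim\pi$. Define $Q_0$ in the same way without the term $w_2$.

Write $o=(x,y)$, and let $\mu$ be the product of the standard normal law and Lebesgue measure. Put
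$$p_v(o)=g_0(y)+\kappa_0w_1(y,v^\top x),\qquad a_v(o)=\kappa_0w_2(y,v^\top x),\qquad \mathcal Z=\int\prod_ip_v(o_i)\,d\pi(v).$$
Averaging over the random signs gives
$$E_{Q_0}\Big(\frac{dQ_j}{dQ_0}\Big)^2=\iiint\frac{\prod_i(p_vp_{v'}+a_va_{v'})(o_i)}{\mathcal Z}\,d\mu^n\,d\pi(v)\,d\pi(v').$$
All factors in the numerator are positive.

With the other observations fixed, $\mathcal Z$ is a constant multiple of $\bar p(o_i)$, where $\bar p$ is some mixture of the densities $p_{v''}$. Define
$$\Delta(v,v')=\sup_{\bar p}\Big|\int a_va_{v'}/\bar p\;d\mu\Big|,$$
with the supremum over all such mixtures. Every $p_v/g_0$ tends to one uniformly, so $\int p_vp_{v'}/\bar p\,d\mu\ge1/2$. We can therefore remove the terms $a_va_{v'}$ one observation at a time, at a cost of a factor $1+2\Delta(v,v')$ each. This yields
$$E_{Q_0}\Big(\frac{dQ_j}{dQ_0}\Big)^2\le\int e^{2n\Delta(v,v')}\,d\mathcal R(v,v'),\tag{27}$$
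where $\mathcal R$ is the probability measure with density $\int\prod_i(p_vp_{v'})(o_i)\,\mathcal Z^{-1}d\mu^n$ relative to $\pi\otimes\pi$.

*Pairs with large overlap.* Put $\mathcal Z_0=\prod_ig_0(y_i)$, and split the integral defining $\mathcal R$ according to whether $\mathcal Z\le e^{-m/32}\mathcal Z_0$. The part where this holds has total mass at most $e^{-m/32}$.

On the other part, use two bounds. By (25), $\int p_vp_{v'}/g_0\,d\mu\le1+C\rho^{2r+1}$. The spherical cap bound gives $\pi\otimes\pi(|v^\top v'|>1/2)\le2e^{-m/8}$. Hence, for small $c_6$,
$$\mathcal R(|v^\top v'|>1/2)\le e^{-m/32}+2e^{m/32-m/8+Cc_6s}\le3e^{-m/32}.$$
By (25), we always have $n\Delta\lesssim nh^{2r+1}=o(m)$. These pairs therefore contribute $o(1)$ to (27).

*Pairs with small overlap.* Suppose $|v^\top v'|\le1/2$. Choose a unit vector $w$ orthogonal to $v$ with $w^\top v'\ge\sqrt3/2$, and write $x=x_\perp+tw$. Fix $x_\perp$ and $y\in[-1,1]$.

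The function $a_v$ does not depend on $t$. As a function of $t$, $a_{v'}$ has a Fourier transform supported on $|\xi|\ge\Omega/2$, with $L^1$ norm $O(\theta h)$.

Take $\zeta=\sqrt{c_7\Lambda}$, with $c_7$ so small that $e^{\zeta^2/2}\le1/\rho$. This is possible because $\rho\ll1$ and $\Lambda\lesssim\log n$. The function $w_1$ is a Gaussian convolution in $u$. It is therefore entire in $u$, and for $|\operatorname{Im}u|\le\zeta$,
$$|w_1(y,u)|\lesssim\delta\rho(\log n)^2e^{\zeta^2/2}=o(1).$$
Consequently $1/\bar p$ is holomorphic and bounded for $|\operatorname{Im}t|\le\zeta$, uniformly over all mixtures. Shifting the contour shows that the Fourier transform of $\varphi(t)/\bar p$ is $O(e^{\zeta^2/2-\zeta|\xi|})$.

Parseval's identity in $t$, followed by (25), gives
$$\Delta(v,v')\lesssim h^{2r+1}e^{\zeta^2/2-\zeta\Omega/2}.$$
Also $nh^{2r+1}\le n(s/n)^{r-1}\le e^{(r-1)\Lambda}\log p$. For large $C_6$, it follows that $2n\Delta\le(\log p)/4$. Thus the right side of (27) is at most $2p^{1/4}$.

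*Conclusion.* For any selector, the events $E_j=\{\hat S=\{1,\dots,m,j\}\}$ are disjoint. By the Cauchy–Schwarz inequality,
$$\frac1{p-m}\sum_{j>m}Q_j(E_j)\le\frac1{p-m}\sum_{j>m}\sqrt{2p^{1/4}Q_0(E_j)}\le\sqrt{\frac{2p^{1/4}}{p-m}}\to0.$$
This proves the theorem for $s\ge s_*$.

If $s<s_*$, use the same construction with $m=0$, $\delta=0$, $w_1=0$, $h=c(\log p/n)^{1/(2r+1)}$ and $\theta=h^{r-1}\asymp\lambda_n$. No correction or mixing is needed. By (25), the second moment of the likelihood ratio is at most $\exp(Cnh^{2r+1})\le p^{1/4}$ for small $c$. The last display applies again. □

## References

Bruna J, Regev O, Song MJ, Tang Y (2021) Continuous LWE. In: Proceedings of the 53rd ACM Symposium on Theory of Computing, pp 694–707

Cai TT, Low MG (2011) Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann Stat 39:1012–1041

Chang W, Kuchibhotla AK (2026) Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470

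Chen H, Wang Y, Zheng F, Deng C, Huang H (2021) Sparse modal additive model. IEEE Trans Neural Netw Learn Syst 32:2373–2387

Galarza CE, Lachos VH, Liu D (2026) Regularized parametric modal regression for positive responses with high-dimensional covariates. arXiv:2611.17528

Johnson WB, Schechtman G, Zinn J (1985) Best constants in moment inequalities for linear combinations of independent and exchangeable random variables. Ann Probab 13:234–253

Kemp GCR, Santos Silva JMC (2012) Regression towards the mode. J Econom 170:92–101

Koltchinskii V, Li M (2023) Functional estimation in high-dimensional and infinite-dimensional models. arXiv preprint

Krief JM (2017) Semi-linear mode regression. Econom J 20:149–167

Lee MJ (1989) Mode regression. J Econom 42:337–349

Lepski O, Nemirovski A, Spokoiny V (1999) On estimation of the $L_r$ norm of a regression function. Probab Theory Relat Fields 113:221–253

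Nemirovski A, Juditsky A, Lan G, Shapiro A (2009) Robust stochastic approximation approach to stochastic programming. SIAM J Optim 19:1574–1609

Robins J, Li L, Tchetgen E, van der Vaart A (2008) Higher order influence functions and minimax estimation of nonlinear functionals. IMS Collect 2:335–421

Romano JP (1988) On weak convergence and optimality of kernel density estimates of the mode. Ann Stat 16:629–647

Tsybakov AB (1990) Recursive estimation of the mode of a multivariate distribution. Probl Inf Transm 26:31–37

Wainwright MJ (2009) Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. IEEE Trans Inf Theory 55:5728–5741

Wang X, Chen H, Cai W, Shen D, Huang H (2017) Regularized modal regression with applications in cognitive impairment prediction. Adv Neural Inf Process Syst 30

Yang H, Li N, Yang J (2020) A robust and efficient estimation and variable selection method for partially linear models with large-dimensional covariates. Stat Pap 61:1911–1937

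Yao W, Li L (2014) A new regression model: modal linear regression. Scand J Stat 41:656–671

Yao W, Lindsay B, Li R (2012) Local modal regression. J Nonparametr Stat 24:647–663

Zhang T (2011) Adaptive forward-backward greedy algorithm for learning sparse representations. IEEE Trans Inf Theory 57:4689–4708

Zhang T, Kato K, Ruppert D (2023) Bootstrap inference for quantile-based modal regression. J Am Stat Assoc 118:122–134

Zhao W, Zhang R, Liu J, Lv Y (2014) Robust and efficient variable selection for semiparametric partially linear varying coefficient model based on modal regression. Ann Inst Stat Math 66:165–191
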